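# Randomization is asymptotically maximin efficient for block experiments with unknown stationary correlation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The best arrangement of treatments within blocks depends on the error correlation, which is seldom known when an experiment is laid out. We determine how much efficiency can be guaranteed without that knowledge. The number $b$ of complete blocks is fixed, the number of treatments tends to infinity, and generalized least squares is used. The blocks share a stationary error process whose spectral density varies by a factor of at most $\kappa$ and whose range of correlation is small compared with a block. Under the D- and A-criteria, we prove that a design drawn by ordinary randomization has asymptotically the largest worst-case efficiency among all designs and all randomization schemes. For two blocks the maximin A-efficiency is $2\sqrt\kappa/(1+\kappa)$, and the maximin D-efficiency is $1/2+\sqrt\kappa/(1+\kappa)$. For $b$ blocks the maximin D-efficiency decreases to $(1-1/b)^{b-1}$ as $\kappa\to\infty$. With normal errors, these guarantees are attained when the covariance matrix is estimated from the data.

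## 1 Introduction

Suppose that $t$ treatments are compared in $b\ge2$ complete blocks under the linear model

$$y_j=X_j\mu+\beta_j1_t+\epsilon_j,\qquad j=1,\dots,b. \tag{1}$$

The permutation matrix $X_j$ records the allocation of treatments to the plots of block $j$. The error vectors are independent, with mean zero and covariance matrix $V$. When the plots are adjacent in a field or successive in time, $V$ is not diagonal, and the precision of the generalized least squares estimator (GLSE) depends on the allocation. The allocation has to be chosen before the experiment supplies any information about $V$.

Designs for correlated errors were studied by Williams (1952), Kiefer and Wynn (1981), Martin (1986), Kunert (1987), and Martin and Eccleston (1991), among others. The optimal designs in that literature typically balance every pair of treatments, which requires $b$ to grow with $t$. Variety trials often have hundreds of treatments in two or three blocks.

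Mann, Edwards and Zhou (2016), following Wiens and Zhou (2008), let $V$ vary in a neighbourhood and minimize the maximum loss. Their neighbourhoods have a largest element in the Loewner order, and the maximum is attained there. Wiens (2024, 2025) uses the same property to show that procedures for independent errors can be minimax. In these problems, robustness reduces to optimality at a single covariance matrix.

When nothing is known about the correlation, Mann et al. (2016, Section 2.3) recommend randomizing, but give no optimality result. The closest results of that kind known to us are those of Wu (1981), Li (1983) and Hooper (1989), which rest on classes of departures that are invariant under permutations of the plots. Stationarity has no such invariance. A systematic design might therefore exploit stationarity without knowing the correlations.

We prove that, in the worst case, it cannot. For fixed $b$ and large $t$, over stationary processes with a bounded spectral ratio and a range small relative to the block, ordinary randomization is asymptotically maximin D- and A-efficient. Efficiency is measured against the best design for the true $V$. The conclusion persists under any open restriction on the eigenvalue distribution of $V$, so knowing the strength of the correlation without its pattern does not help.

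The main step is the construction of least favourable processes. Each must admit a very good design, and yet no single design may do well for most of them. We hide a favourable process behind random group homomorphisms. To show that no design can find it, we adapt the polynomial method that Koiran, Nesme and Portier (2005) used for Simon's problem in quantum computation.

Section 2 sets out the model and an example. Section 3 defines the neighbourhoods and the criterion. Section 4 contains the theorems and their applications, and Section 5 concludes. The proofs are in the Appendix.

## 2 Linear models and estimators

### 2.1 Linear models

Each block is an array of $m$ rows and $n$ columns, so that $t=mn$. An experiment run over time has $n=1$. We consider a sequence of experiments, indexed by $t$, in which $m\to\infty$, $n$ is arbitrary and $b$ is fixed.

With the constraint $\sum_j\beta_j=0$, model (1) can be stacked as $y=X\mu+U\beta+\epsilon$. Here $U$ has $b-1$ columns, $X^\top X=bI$, $X^\top U=0$, and $\operatorname{Cov}(\epsilon)=R=V\oplus\dots\oplus V$. A design is a list $d=(X_1,\dots,X_b)$. The *randomized design* $d_R$ has independent, uniformly distributed $X_j$.

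### 2.2 Estimators

Let $\hat\mu_G$ be the GLSE of $\mu$, with covariance matrix $\Sigma(d,V)$. Estimation of $V$ is treated in Section 4.3. The D- and A-losses are

$$g_D(d,V)=\{\det\Sigma(d,V)\}^{1/t},\qquad g_A(d,V)=t^{-1}\operatorname{tr}\Sigma(d,V).$$

A statement without a subscript applies to both criteria. Put $g^*(V)=\min_d g(d,V)$.

For a positive definite $t\times t$ matrix $W$, define

$$M(d,W)=\sum_{j=1}^bX_j^\top WX_j,\qquad \ell_D(M)=(\det M)^{-1/t},\qquad \ell_A(M)=t^{-1}\operatorname{tr}M^{-1}.$$

Then $\ell(M(d,V^{-1}))$ is the loss when the block effects are known.

### 2.3 An example

Fix $\kappa>1$. A *circulant model* $(G,w)$ consists of a finite abelian group $G$ of plots and an even function $w$ from the dual group $\hat G$ to $[1/\kappa,1]$. Its inverse covariance matrix $C(w)$ is the convolution matrix with eigenvalues $w(x)$, $x\in\hat G$. Write $\nu_w$ for the distribution of these eigenvalues, and put

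$$\ell^*(w)=\min_d\ell(M(d,C(w))).$$

Let $N\equiv1\pmod{2b}$ be a prime and $h$ a primitive root modulo $N$. The $b$th powers form a subgroup $H$ of index $b$ in $\mathbb Z_N^\times$, and $-1\in H$. For an integer $1\le\alpha<b$, let $w=1$ on $H,hH,\dots,h^{\alpha-1}H$, and let $w=1/\kappa$ elsewhere on $\mathbb Z_N$.

In block $j$, put treatment $h^ja$ on plot $a$. This shifts the cosets cyclically from block to block, so $M$ has eigenvalue $\alpha+(b-\alpha)/\kappa$ at every nonzero frequency. All designs have the same $\operatorname{tr}M$. Hence, as $N\to\infty$ through such primes,

$$\nu_w\to\frac\alpha b\delta_1+\Big(1-\frac\alpha b\Big)\delta_{1/\kappa},\qquad \ell^*(w)\to\frac{\kappa}{b+\alpha(\kappa-1)}. \tag{2}$$

A systematic design can thus be essentially perfect for one particular process, even with two blocks.

## 3 Minimax design criterion

### 3.1 Neighbourhoods of covariance matrices

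Fix numbers $\delta_t\to0$ with $m\delta_t\to\infty$. Let $\mathcal V_t$ consist of the matrices $V=(c(a-a'))$, indexed by the plots, where $c$ is the autocovariance of a stationary field on $\mathbb Z^2$ with spectral density $s$, and

$$1\le s\le\kappa,\qquad \sum_{k\in\mathbb Z^2}c(k)^2\min\Big\{1,\frac{|k_1|}m+\frac{|k_2|}n\Big\}\le\delta_t. \tag{3}$$

White noise of unit variance has $s=1$, so $I\le V\le\kappa I$. The lower bound only fixes the scale. The second condition says that the range of correlation is small compared with the block.

If $n=1$ or $\min(m,n)\to\infty$, any given process with $1\le s\le\kappa$ satisfies (3) for a suitable sequence $\delta_t$. This covers the usual nearest neighbour, moving average and autoregressive models with spectral ratio at most $\kappa$.

Let $\mathcal P$ be the set of probability distributions on $[1/\kappa,1]$, with the quadratic Wasserstein distance $\mathcal W$. Let $\nu_V\in\mathcal P$ be the eigenvalue distribution of $V^{-1}$. For a nonempty open subset $\mathcal N$ of $\mathcal P$, define

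$$\mathcal V_t(\mathcal N)=\{V\in\mathcal V_t:\nu_V\in\mathcal N\}.$$

The choice $\mathcal N=\mathcal P$ imposes nothing further. Other choices can restrict the error variance or the share of it that is predictable from other plots, or can prescribe the eigenvalues to any given accuracy.

### 3.2 Design criterion

A *randomization scheme* $\xi$ is a probability distribution on designs. A fixed design is a point mass. Put

$$g(\xi,V)=E_\xi\, g(d,V),\qquad \operatorname{Eff}(\xi,V)=\frac{g^*(V)}{g(\xi,V)}.$$

A minimax scheme minimizes the supremum of $g(\xi,V)$ over $\mathcal V_t(\mathcal N)$. A maximin efficient scheme maximizes the infimum of $\operatorname{Eff}(\xi,V)$. The expressions $g(d_R,V)$ and $\operatorname{Eff}(d_R,V)$ refer to the design actually drawn, and so are random.

## 4 Construction of robust designs

### 4.1 Theoretical properties

For $\nu\in\mathcal P$, let $\omega$ be the unique positive solution of

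$$\int\frac{x}{x+\omega}\,d\nu(x)=\frac1b, \tag{4}$$

and define the continuous functions

$$\Lambda_A(\nu)=\frac{b-1}{b\omega},\qquad \Lambda_D(\nu)=\Big(\frac{b\omega}{b-1}\Big)^{b-1}\exp\Big\{-b\int\log(x+\omega)\,d\nu(x)\Big\}. \tag{5}$$

These give the loss of the randomized design for all processes at once.

**Theorem 1.** *As $t\to\infty$, $\sup_{V\in\mathcal V_t}|g(d_R,V)-\Lambda(\nu_V)|\to0$ in probability.*

The next theorem is the central one. Any gain available in a circulant model can be built into a family of stationary processes in such a way that no single design captures any of it on average.

**Theorem 2.** *Let $(A,w)$ be a circulant model and let $\eta>0$. There are finitely many moving average processes, and a probability distribution $\Pi$ on them, such that the following holds for all large $t$. Let $V$ denote the covariance matrix of a block whose columns are independent copies of one of these processes.*

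*(i) For each of the processes, $V\in\mathcal V_t$, $\mathcal W(\nu_V,\nu_w)\le\eta$ and $g^*(V)\le\ell^*(w)+\eta$.*

*(ii) For every design $d$, $E_\Pi\,g(d,V)\ge\Lambda(\nu_w)-\eta$.*

Neither the processes nor $\Pi$ depend on $t$ or on the design. Define

$$e(\mathcal N)=\inf\{\ell^*(w)/\Lambda(\nu_w):\ (G,w)\text{ is a circulant model with }\nu_w\in\mathcal N\}.$$

**Theorem 3.** *Let $\mathcal N\subset\mathcal P$ be nonempty and open, and let $V$ range over $\mathcal V_t(\mathcal N)$. For both criteria, as $t\to\infty$,*

$$\text{(i)}\quad \inf_\xi\sup_Vg(\xi,V)\to\sup_{\nu\in\mathcal N}\Lambda(\nu),\qquad \sup_Vg(d_R,V)\to\sup_{\nu\in\mathcal N}\Lambda(\nu)\ \text{ in probability};$$

$$\text{(ii)}\quad \sup_\xi\inf_V\operatorname{Eff}(\xi,V)\to e(\mathcal N),\qquad \inf_V\operatorname{Eff}(d_R,V)\to e(\mathcal N)\ \text{ in probability}.$$

Thus the randomized design is asymptotically minimax and maximin efficient. This is so even if the worst process is selected after the design has been drawn. The limits do not depend on the shape of the blocks.

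### 4.2 Applications

Write $e_D(b,\kappa)$ and $e_A(b,\kappa)$ for $e(\mathcal P)$. These constants measure the price of not knowing the correlation at the design stage.

**Theorem 4.** *(i) For two blocks,*

$$e_A(2,\kappa)=\frac{2\sqrt\kappa}{1+\kappa},\qquad e_D(2,\kappa)=\frac12+\frac{\sqrt\kappa}{1+\kappa}.$$

*(ii) For every $b\ge2$, $e_D(b,\kappa)$ is nonincreasing in $\kappa$ and tends to $(1-1/b)^{b-1}$ as $\kappa\to\infty$.*

*(iii) For every $b\ge2$,*

$$e_A(b,\kappa)\ge\frac{b}{b+(\kappa-1)^2/(4\kappa)},$$

*with equality whenever $\frac12+\frac{b-1}{\kappa+1}$ is an integer.*

**Example 1.** Table 1 gives the exact limits for two blocks. The value $\kappa=9$ is the spectral ratio of a first order autoregression with correlation $1/2$.

Table 1: Limiting maximin efficiencies for $b=2$.

| $\kappa$ | 2 | 3 | 9 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| $e_D$ | 0.971 | 0.933 | 0.800 | 0.599 | 0.5 |
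| $e_A$ | 0.943 | 0.866 | 0.600 | 0.198 | 0 |

**Example 2.** Mann et al. (2016) consider serial nearest neighbour correlations with $|\rho|\le0.25$, which have spectral ratio at most 3. Suppose that the bound $\kappa=3$ is trusted but the form of the correlation is not. The best A-efficiency that any design can guarantee is then $0.866$ with two blocks and exactly $0.9$ with three. With five blocks it is at least $15/16$.

### 4.3 Guidelines for using robust designs

The GLSE depends on $V$. The last theorem shows that $V$ is not needed at the analysis stage either.

**Theorem 5.** *Suppose that the errors are normal. There is an estimate $\tilde V$, depending only on the data, the design and $\mathcal V_t$, such that the GLSE $\tilde\mu$ computed with $\tilde V$ satisfies*

$$\sup_{V\in\mathcal V_t}t^{-1}E\big(\|\tilde\mu-\hat\mu_G\|^2\mid d_R\big)\to0\quad\text{in probability}.$$

*Theorem 1 remains true when $\Sigma(d_R,V)$ is replaced by the mean squared error matrix of $\tilde\mu$ given $d_R$.*

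For a large experiment in which the pattern of correlation is unknown, this suggests the following procedure.

1. Specify a bound $\kappa$, and use Theorem 4 to assess the efficiency guaranteed by $b$ blocks.
2. Randomize independently within each block.
3. Estimate $V$ from the residuals, and use the estimate in the GLSE.

## 5 Conclusion

For a fixed number of large complete blocks, and errors satisfying (3), ordinary randomization attains asymptotically the best possible worst-case D- and A-efficiency. A systematic design can improve this guarantee only by using information about the correlation beyond its eigenvalue distribution.

Theorem 3 identifies a maximin design for every $b$ and $\kappa$, but for $b\ge3$ we have evaluated the constant only in the cases given in Theorem 4. We have not obtained rates of convergence. The least favourable processes have very high order, so the results do not rule out gains within a narrow parametric family.

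## Appendix: Proofs

Implied constants depend only on $b$ and $\kappa$. Let $\tau$ be the normalized trace, $\|B\|_2^2=\tau(B^*B)$, and $\|B\|$ the operator norm. Put $f(x)=-\log x$ and $\psi=\exp$ for the D-criterion. Put $f(x)=1/x$ and $\psi(x)=x$ for the A-criterion. Then $\ell(M)=\psi(\tau f(M))$, with $f$ and $\psi$ convex.

For Hermitian $W,W'$ with eigenvalues in $[1/\kappa,1]$, the Hoffman–Wielandt inequality shows that their eigenvalue distributions are within $\mathcal W$-distance $\|W-W'\|_2$, and that

$$|\tau f(M(d,W))-\tau f(M(d,W'))|=O(\|W-W'\|_2). \tag{6}$$

Also $\|V^{-1}-V'^{-1}\|_2\le\|V-V'\|_2$ when $V,V'\ge I$.

The matrix $\Sigma(d,V)^{-1}$ is $M(d,V^{-1})$ minus a positive semidefinite matrix of rank at most $b-1$. Comparison with ordinary least squares gives $\Sigma\le(\kappa/b)I$. Both $\Sigma^{-1}$ and $M$ therefore have eigenvalues in $[b/\kappa,b]$, and interlacing gives

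$$g(d,V)=\ell(M(d,V^{-1}))+O(1/t). \tag{7}$$

Let $\nu^{\boxplus b}$ be the $b$-fold free additive convolution of $\nu\in\mathcal P$. For $y,z\ge0$ put

$$u(y)=\int\frac{d\nu(x)}{x+y},\qquad p(y)=\int\frac{x\,d\nu(x)}{x+y}=1-yu(y),\qquad \gamma_0(z)=\int\frac{d\nu^{\boxplus b}(x)}{x+z}.$$

The subordination formula (Belinschi and Bercovici, 2004) states that $\gamma_0(z)=u(y)$ at $y=z/b+(b-1)/\{b\gamma_0(z)\}$. For this $y$,

$$z\gamma_0(z)+bp(y)=1. \tag{8}$$

It follows that

$$\int\log(x+z)\,d\nu^{\boxplus b}=b\int\log(x+y)\,d\nu+(b-1)\log\gamma_0(z),$$

since both sides have derivative $\gamma_0(z)$ and equal $\log z+o(1)$ as $z\to\infty$. At $z=0$, (8) gives $y=\omega$. Hence (5) is the same as

$$\Lambda(\nu)=\psi\Big(\int f\,d\nu^{\boxplus b}\Big). \tag{9}$$

**Lemma 1.** *(a) For each $V\in\mathcal V_t$ there is a circulant model on $\mathbb Z_m\times\mathbb Z_n$ with $\|V^{-1}-C(w)\|_2=O(\delta_t^{1/2})$.*

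*(b) There are subsets $\mathcal K_t\subset\mathcal V_t$ with $\log|\mathcal K_t|=o(t)$ such that every $V\in\mathcal V_t$ is within $\|\cdot\|_2$-distance $o(1)$ of $\mathcal K_t$, uniformly in $V$.*

**Proof.** (a) Choose a representative $k$ of each class modulo $(m,n)$, with $|k_1|\le m/2$ and $|k_2|\le n/2$. Let $B$ be the circulant with entries $c(k)$. A lag that is not a representative has weight at least $1/2$ in (3). A representative $k$ wraps around the block for at most a fraction $|k_1|/m+|k_2|/n$ of the plots. Thus $\|V-B\|_2^2\le6\delta_t$.

The average of $V$ over all cyclic shifts is its orthogonal projection onto the circulants, so it is at least as close to $V$ as $B$ is. This average is real and symmetric, with eigenvalues in $[1,\kappa]$. Take $C(w)$ to be its inverse.

(b) We have $\|V-V'\|_2^2\le\sum_k\{c(k)-c'(k)\}^2$ and $\sum_kc(k)^2\le\kappa^2$. Lags with $|k_1|/m+|k_2|/n>\delta_t^{1/2}$ contribute at most $\delta_t^{1/2}$ to the last sum. There are only $o(t)$ other lags. For each fixed $\eta$, the volume bound for a Euclidean ball gives an $\eta$-net of size $e^{o(t)}$. Let $\eta\to0$ slowly. ∎

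**Proof of Theorem 1:** We use Theorem 1.2 of Au et al. (2021). Let $A_1,\dots,A_b$ be independent random matrices, uniformly bounded in operator norm, each invariant in law under conjugation by permutation matrices. Let $\Delta$ denote the diagonal part. Their theorem gives

$$E\Big\|\Delta\prod_i\big(A_{j_i}^{k_i}-\Delta A_{j_i}^{k_i}\big)\Big\|_2^2\to0$$

for every fixed product in which consecutive indices $j_i$ differ.

Apply this to $A_j=X_j^\top C(w_t)X_j$ under $d_R$, for any sequence of circulant models with $\nu_{w_t}\to\nu$. Powers of a circulant have constant diagonal, so $\Delta A_j^k=\tau(A_j^k)I$. The $A_j$ are therefore asymptotically free, and the eigenvalue distribution of their sum tends to $\nu^{\boxplus b}$ in probability. Lemma 1(a), (6) and compactness of $\mathcal P$ now give

$$\sup_{V\in\mathcal V_t}\Big|E\,\tau f(M(d_R,V^{-1}))-\int f\,d\nu_V^{\boxplus b}\Big|\to0.$$

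Interchanging two treatments in one block changes $M$ by a matrix of bounded rank, and so changes $\tau f(M)$ by $O(1/t)$. By the martingale inequality for random permutations (Maurey, 1979), a function with this property differs from its mean by more than $\eta$ with probability at most $2e^{-c_0\eta^2t}$, where $c_0=c_0(b,\kappa)>0$. Take a union bound over $\mathcal K_t$, extend to $\mathcal V_t$ by (6), and apply (7) and (9). ∎

Theorem 2 needs three lemmas. The first deals with independent eigenvalues. For weights equal to zero or one, inequalities of this type were conjectured in frame theory; see Haikin et al. (2021). The leave-one-out identity in the proof is standard, as in Tse and Hanly (1999).

**Lemma 2.** *Let $Q_i=U_iU_i^*$ be $t\times t$ matrices with $\sum_iQ_i=bI$, where the $U_i$ have $bt$ columns in total. Let $a_i$ be independent with law $\nu\in\mathcal P$, and put $M=\sum_ia_iQ_i$. Then $E\,\tau f(M)\ge\int f\,d\nu^{\boxplus b}$.*

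**Proof.** Fix $z>0$, and put $H=(M+zI)^{-1}$ and $\gamma=E\,\tau(H)$. The matrix $q_i=U_i^*(M-a_iQ_i+zI)^{-1}U_i$ is positive semidefinite and independent of $a_i$, and

$$U_i^*HU_i=q_i(I+a_iq_i)^{-1}.$$

Choose one of the $bt$ eigenvalues of the matrices $q_i$ uniformly at random, and let $Y\in(0,\infty]$ be its reciprocal. Sum the traces in the last display, first without and then with the weights $a_i$. With $u(\infty)=p(\infty)=0$, this gives

$$\gamma=E\,u(Y),\qquad 1-z\gamma=E\,\tau(MH)=b\,E\,p(Y).$$

Since $u$ is strictly decreasing, we can write $p=\Psi(u)$. The derivative $\Psi'(u(y))$ is the mean of $x$ under the probability measure proportional to $(x+y)^{-2}d\nu(x)$. This mean is positive. It is nondecreasing in $y$, because its derivative is $-2\operatorname{Cov}\{x,(x+y)^{-1}\}\ge0$ under the same measure. Thus $\Psi$ is increasing and concave.

Jensen's inequality gives $z\gamma+b\Psi(\gamma)\ge1$. By (8), $\gamma_0(z)$ satisfies this with equality, so $\gamma\ge\gamma_0(z)$. Letting $z\to0$ proves the A-case. The D-case follows from $-\log x=\int_0^\infty\{(x+z)^{-1}-(1+z)^{-1}\}\,dz$. ∎

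The second lemma hides a given model among eigenvalues that appear independent to every design.

**Lemma 3.** *Let $(A,w)$ be a circulant model and let $0<\eta<1$. There are a finite abelian group $G$ and a random even function $v:\hat G\to[1/\kappa,1]$ with the following properties.*

*(a) With probability at least $1-\eta$, we have $\nu_v=\nu_w$ and $\ell^*(v)\le\ell^*(w)$.*

*(b) Let $t$ be arbitrary. Let $E_x$, $x\in\hat G$, be orthogonal projections in $\mathbb C^t$ with sum $I$, such that $\tau(E_x)\le1/|G|$ for $x\ne0$ and $\tau(E_0)\le1/|G|+\eta^2$. Then, for every design $d$,*

$$E\,\tau f\Big(M\Big(d,\sum_xv(x)E_x\Big)\Big)\ge\int f\,d\nu_w^{\boxplus b}-O(\eta).$$

**Proof.** Let $N\ge2$ be a multiple of the exponent of $A$, and take $G=A^K\times\mathbb Z_N^J$. Write $x\in\hat G$ as $(\theta,\zeta)$, where $\theta=(\theta_1,\dots,\theta_K)\in\hat A^K$ and $\zeta\in\mathbb Z_N^J$.

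For $k\ge0$, let $S:\hat G\to\mathbb Z_N^k$ be a uniformly random homomorphism. Independently, let $l:\mathbb Z_N^k\to\{1,\dots,K\}$ be a uniformly random even function. Define

$$v_k(x)=w(\theta_{l(Sx)}).$$

Define also $v_\infty(x)=w(\theta_{l'(x)})$, where $l':\hat G\to\{1,\dots,K\}$ is a uniformly random even function. All these functions are even. We shall take $v=v_k$, choosing first $k$, then $K$, and then $J$.

*Step 1: $v_k$ behaves like $v_\infty$.* Choose a polynomial $F$, of degree $\rho$ say, within $\eta$ of $f$ on $[b/\kappa,b]$. Put

$$\Omega(v)=\tau F\Big(M\Big(d,\sum_xv(x)E_x\Big)\Big).$$

This is a polynomial of degree at most $\rho$ in the variables $v(x)$. It is $O(1)$ whenever all the variables lie in $[1/\kappa,1]$.

Consider a monomial $v(x_1)\cdots v(x_r)$ with $r\le\rho$. Let $B$ be the subgroup generated by $x_1,\dots,x_r$, so that $|B|\le N^\rho$. Given $S$, the expectation of the monomial at $v_k$ depends only on which relations $Sx_i=\pm Sx_j$ hold. It is therefore a function of $B\cap\ker S$, and this function does not depend on $k$.

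For each subgroup $B'$ of $B$, we have $P(B'\subset\ker S)=|B'|^{-k}$. Indeed, each coordinate of $S$ restricts to a uniformly random character of $B'$. Apply Möbius inversion on the subgroups of $B$, and sum over the monomials. We obtain

$$E\,\Omega(v_k)=\sum_{i=1}^{N^\rho}\alpha_i\,i^{-k}\qquad\text{for all }k\ge0, \tag{10}$$

with coefficients $\alpha_i$ that do not depend on $k$. If $k\to\infty$ with $G$ fixed, then $S$ is injective with probability tending to one. Hence $\alpha_1=E\,\Omega(v_\infty)$.

The left side of (10) is $O(1)$ for $k=0,\dots,N^\rho-1$. These equations form an invertible Vandermonde system. Consequently $\sum_i|\alpha_i|\le c_1$, where $c_1$ depends only on $N,\rho,b$ and $\kappa$. Fix $k$ with $c_12^{-k}\le\eta$. Then

$$|E\,\Omega(v_k)-E\,\Omega(v_\infty)|\le\eta \tag{11}$$

for all $K$, $J$, $t$, $d$ and $(E_x)$.

*Step 2: $v_\infty$ is nearly an independent sample.* The values of $v_\infty$ on different classes $\{x,-x\}$ are independent. The law of $v_\infty(x)$ is the empirical distribution $\nu^{(x)}$ of $w(\theta_1),\dots,w(\theta_K)$. For uniformly random $x$, these $K$ numbers are a random sample from $\nu_w$. We can therefore fix $K$ so that the average of $\mathcal W(\nu^{(x)},\nu_w)^2$ over $x$ is at most $\eta^2$.

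Couple each $v_\infty(x)$ optimally with a variable $a(x)=a(-x)$ of law $\nu_w$, independently over the classes. Then

$$E\Big\|\sum_x\{v_\infty(x)-a(x)\}E_x\Big\|_2^2\le2\eta^2.$$

Lemma 2 applies to $M(d,\sum_xa(x)E_x)$, with one matrix $Q=\sum_jX_j^\top EX_j$ for each class, where $E$ is the sum of the $E_x$ over that class. The ranks of the matrices $X_j^\top EX_j$ add up to $bt$, as required. Together with (6) and (11), this proves (b).

*Step 3: the hidden model can be recovered.* Write $S(\theta,\zeta)=S'\theta+S''\zeta$. The map $S''$ fails to be onto only if its rows are linearly dependent modulo some prime $q$ dividing $N$. This has probability at most $\sum_{q\mid N}q^{k-J}$. Fix $J$ so that this is at most $\eta$.

If $S''$ is onto, it has a right inverse $T$, because $\mathbb Z_N^k$ is a free $\mathbb Z_N$-module. Then $v_k$ is the composition of

$$v'(\theta,\zeta)=w(\theta_{l(S''\zeta)})$$

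with the automorphism $(\theta,\zeta)\mapsto(\theta,\zeta+TS'\theta)$. The dual automorphism permutes the plots. Thus $v_k$ and $v'$ have the same eigenvalue distribution and the same $\ell^*$. Clearly $\nu_{v'}=\nu_w$.

Take an optimal design $(P_1,\dots,P_b)$ for $(A,w)$, and use $P_j^{\otimes K}\otimes I$ in block $j$. After a Fourier transform on $\mathbb Z_N^J$, the matrix $C(v')$ acts at frequency $\zeta$ as $C(w)$ on factor $l(S''\zeta)$ and as the identity on the other factors. So the resulting matrix $M$ is unitarily equivalent to a direct sum of copies of $\sum_jP_j^\top C(w)P_j$. This proves (a). ∎

The third lemma transfers models on any finite abelian group to stationary processes on a line.

**Lemma 4.** *Let $G$ be a finite abelian group and let $\eta>0$. To each even $v:\hat G\to[1,\kappa]$ one can attach an even trigonometric polynomial $s_v$, with values in $[1,\kappa]$ and degree bounded independently of $v$, so that the following holds for all large $m$ and all $n$. There are an integer $r$ with $0\le t-r|G|\le\eta t$ and a unitary matrix $\Phi$, neither depending on $v$, with two properties. For a matrix $B$ on $G$ with constant row sum $\lambda(B)$, write*

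$$B^\sharp=\Phi\{(B\otimes I_r)\oplus\lambda(B)I_{t-r|G|}\}\Phi^*.$$

*(a) If $V_v$ is the covariance matrix of a block with independent columns of spectral density $s_v$, then $\|V_v-C(v)^\sharp\|_2\le\eta$.*

*(b) For every permutation matrix $P$ on $G$ there is a $t\times t$ permutation matrix $\tilde P$ such that $\tilde P^\top B^\sharp\tilde P=(P^\top BP)^\sharp$ for all such $B$.*

**Proof.** Write $G=\prod_{i=1}^q\mathbb Z_{N_i}$, and let $\Gamma=\prod_i\mathbb Z_{N_iL}$ for a large integer $L$. Write the coordinates of an element of $\Gamma$ as $a_i+N_ia_i'$, with $0\le a_i<N_i$ and $a_i'\in\mathbb Z_L$. Regard $a$ as an element of $G$.

Every frequency $\theta\in(\mathbb R/\mathbb Z)^q$ has a unique representation $\theta_i=(x_i+\phi_i)/N_i$, with $x\in\hat G$ and $\phi\in[-\frac12,\frac12)^q$. When $\theta$ is a frequency of $\Gamma$, its character factorizes as

$$(D_\phi\chi_x)(a)\,e^{2\pi\mathrm i\,\phi\cdot a'},\qquad D_\phi=\operatorname{diag}\big(e^{2\pi\mathrm i\sum_ia_i\phi_i/N_i}\big),$$

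where $\chi_x$ is the character of $G$ indexed by $x$. Note that $\|D_\phi-I\|\le2\pi q|\phi|_\infty$.

Take $K$ copies of $\Gamma$, with frequencies $\theta^1,\dots,\theta^K$. Call a copy $j$ *good* if $|\phi^j|_\infty<\gamma$. Select the first good copy, or copy 1 if there is none. Define

$$\sigma_v(\theta^1,\dots,\theta^K)=v(x^j),\qquad j\text{ the selected copy}.$$

This function is even and continuous almost everywhere. Let $C(\sigma_v)$ be the convolution matrix on $\Gamma^K$ whose eigenvalues are the values of $\sigma_v$ at the frequencies of $\Gamma^K$.

A Fourier transform in all the coordinates $a'$ splits $\mathbb C^{\Gamma^K}$ into copies of $(\mathbb C^G)^{\otimes K}$, indexed by $(\phi^1,\dots,\phi^K)$. On each of them, $C(\sigma_v)$ acts as $D_{\phi^j}C(v)D_{\phi^j}^*$ on the selected factor and as the identity on the others. Reorder the factors in each copy so that the selected one comes first. This defines a unitary matrix $\Phi_0$ that does not depend on $v$.

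If there is a good copy, dropping $D_{\phi^j}$ changes the operator by at most $4\pi\kappa q\gamma$ in norm. The proportion of indices with no good copy tends to $\{1-(2\gamma)^q\}^K$ as $L\to\infty$. Choosing $\gamma$ small and then $K$ large gives, for all large $L$,

$$\|C(\sigma_v)-\Phi_0(C(v)\otimes I)\Phi_0^*\|_2\le\eta/4.$$

The permutation that applies $P$ to the coordinate $a$ in every copy of $\Gamma$ acts as $P^{\otimes K}$ on each $(\mathbb C^G)^{\otimes K}$. It therefore conjugates $\Phi_0(B\otimes I)\Phi_0^*$ into $\Phi_0(P^\top BP\otimes I)\Phi_0^*$.

Next let $\tilde\sigma_v$ be the Fejér mean of $\sigma_v$ of degree $\rho$ in each variable. It is even and takes values in $[1,\kappa]$. The function $\sigma_v$ is a bounded linear combination of finitely many fixed Riemann integrable indicators. So, choosing $\rho$ large and then $L$ large, we have $\|C(\tilde\sigma_v)-C(\sigma_v)\|_2\le\eta/4$ for all $v$.

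Finally, number the $T=|\Gamma|^K$ elements of $\Gamma^K$ in mixed radix, using their $qK$ coordinates as digits with place values $H_1,\dots,H_{qK}$. Put

$$s_v(\theta)=\tilde\sigma_v(H_1\theta,\dots,H_{qK}\theta).$$

Cut each column of the block into segments of $T$ consecutive plots, leaving fewer than $T$ plots over. If every digit of a plot is at least $\rho$ from both ends of its range, no carries occur, and its row of $V_v$ is exactly its row of $C(\tilde\sigma_v)$ within the segment. The other plots, including those left over, form a proportion at most $2qK\rho/L+T/m$. All rows have Euclidean norm at most $\kappa$.

Let $\Phi$ consist of $\Phi_0$ on each segment and the identity on the plots left over. Choosing $L$ large and then $m$ large proves (a). For (b), apply the permutation above in each segment and fix the plots left over. ∎

**Proof of Theorem 2:** Take $G$ and $v$ from Lemma 3. Apply Lemma 4 to $G$ with tolerance $\eta^2$, and put $V=V_{1/v}$. There are finitely many possible functions $v$. Each $s_{1/v}$ is a positive trigonometric polynomial, and hence the spectral density of a moving average. The orders are bounded and $m\delta_t\to\infty$, so $V\in\mathcal V_t$ for large $t$. Lemma 4(a) gives

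$$\|V^{-1}-C(v)^\sharp\|_2\le\eta^2. \tag{12}$$

Let $\Pi$ be the law of the process conditional on the event in Lemma 3(a). On that event, (12) gives $\mathcal W(\nu_V,\nu_w)=O(\eta)$. By Lemma 4(b), an optimal design $d^*$ for $(G,v)$ lifts to a design $\tilde d$ with

$$M(\tilde d,C(v)^\sharp)=M(d^*,C(v))^\sharp.$$

Then (6), (7) and (12) give $g^*(V)\le\ell^*(v)+O(\eta)\le\ell^*(w)+O(\eta)$ for large $t$.

We also have $C(v)^\sharp=\sum_xv(x)E_x$, where the projections $E_x$ do not depend on $v$ and satisfy the conditions of Lemma 3(b). Conditioning on an event of probability at least $1-\eta$ changes the expectation there by $O(\eta)$. By (6), (7), (9), (12) and the convexity of $\psi$, every design satisfies $E_\Pi\,g(d,V)\ge\Lambda(\nu_w)-O(\eta)$. Replacing $\eta$ by a small multiple of itself completes the proof. ∎

**Proof of Theorem 3:** The distributions $\nu_w$ are dense in $\mathcal P$. Take a model with $\nu_w\in\mathcal N$, and take $\eta$ so small that the processes of Theorem 2 belong to $\mathcal V_t(\mathcal N)$. Average Theorem 2(ii) over any scheme $\xi$. At least one of the processes then has

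$$g(\xi,V)\ge\Lambda(\nu_w)-\eta,\qquad g^*(V)\le\ell^*(w)+\eta.$$

It follows that

$$\liminf_t\,\inf_\xi\sup_Vg(\xi,V)\ge\sup_{\mathcal N}\Lambda,\qquad \limsup_t\,\sup_\xi\inf_V\operatorname{Eff}(\xi,V)\le e(\mathcal N). \tag{13}$$

These bounds apply in particular to every realization of $d_R$. Part (i) now follows from Theorem 1.

For (ii), let $V\in\mathcal V_t(\mathcal N)$, and let $(G,w)$ be the model of Lemma 1(a). Then $\ell^*(w)=g^*(V)+o(1)$ and $\mathcal W(\nu_w,\nu_V)=o(1)$, uniformly in $V$. Since $\nu_w$ may lie just outside $\mathcal N$, we refine the model.

Couple $\nu_w$ and $\nu_V$ optimally, and let $q_x$ be the quantile function of the second variable given that the first equals $w(x)$. On the dual of $G\times\mathbb Z_N$, define the even function

$$w'(x,y)=q_x(2|y|/N),\qquad -N/2<y\le N/2.$$

As $N\to\infty$, we have $\nu_{w'}\to\nu_V$ and $\|C(w')-C(w)\otimes I\|_2\to\mathcal W(\nu_w,\nu_V)$. For large $N$, therefore, $\nu_{w'}\in\mathcal N$ and

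$$e(\mathcal N)\Lambda(\nu_{w'})\le\ell^*(w')\le\ell^*(w)+o(1).$$

Hence $g^*(V)\ge e(\mathcal N)\Lambda(\nu_V)-o(1)$ uniformly in $V$. By Theorem 1, $\inf_V\operatorname{Eff}(d_R,V)\ge e(\mathcal N)-o(1)$ with probability tending to one. With (13), this proves (ii). ∎

**Proof of Theorem 4:** The ratio $\ell^*(w)/\Lambda(\nu_w)$ is unchanged by scaling $w$, so we let $w$ take values in $[1,\kappa]$. The example in (2) then has mass $\alpha/b$ at $\kappa$, the remaining mass at 1, and limiting loss $\ell^*=1/\{b+\alpha(\kappa-1)\}$.

(i) For $b=2$ and $\alpha=1$, (4) gives $\omega=\sqrt\kappa$. Thus $\Lambda_A=1/(2\sqrt\kappa)$ and $\Lambda_D=2/(1+\sqrt\kappa)^2$, and the stated values are upper bounds.

For the converse, take any model. Let $(x,x')$ pair its eigenvalues in opposite orders, so that both marginals are $\nu_w$. By Lidskii's theorem (Bhatia, 1997, Section III.4), the eigenvalues of $M$ majorize the sums $x+x'$ for every design. Hence $\tau f(M)\ge Ef(x+x')$. For the D-criterion this gives

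$$\frac{\ell_D^*}{\Lambda_D}\ge\exp E\log\frac{(x+\omega)(x'+\omega)}{2\omega(x+x')}.$$

Since $(x+\omega)(x'+\omega)\ge\omega(\sqrt x+\sqrt{x'})^2$, the fraction is at least

$$\frac12+\frac{\sqrt{xx'}}{x+x'}\ge\frac12+\frac{\sqrt\kappa}{1+\kappa}.$$

For the A-criterion, write $x=\omega e^{r+h}$ and $x'=\omega e^{r-h}$. Put $a=\cosh h$, so that $1\le a\le a_0=(1+\kappa)/(2\sqrt\kappa)$. Then

$$\frac{\ell_A^*}{\Lambda_A}\ge E\frac{2\omega}{x+x'}=E\frac{e^{-r}}a,\qquad E\frac{\sinh r}{\cosh r+a}=0,$$

where the second identity is (4). It is therefore enough to prove that

$$\frac{a_0}ae^{-r}+(1+a_0)\frac{\sinh r}{\cosh r+a}\ge1.$$

For $r\ge0$, the left side is at least $e^{-r}+2\tanh(r/2)\ge1$. For $r<0$, use $(1+a_0)/(\cosh r+a)\le a_0/a$. The left side is then at least $(a_0/a)\cosh r\ge1$.

(ii) Monotonicity holds because the set of models grows with $\kappa$. For positive semidefinite $B,B'$ we have $\det(I+B+B')\le\det(I+B)\det(I+B')$. Hence, for every design,

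$$\det M\le\det(\omega I+M)\le\omega^{-(b-1)|G|}\{\det(\omega I+C(w))\}^b.$$

By (5), this says that $\ell_D^*\ge(1-1/b)^{b-1}\Lambda_D$.

In the example with $\alpha=1$, (4) becomes $\omega^2-(b-2)\omega-(b-1)\kappa=0$, and

$$\frac{\ell_D^*}{\Lambda_D}=\frac{\kappa+\omega}{\kappa+b-1}\Big(\frac{1+\omega}\omega\Big)^{b-1}\Big(1-\frac1b\Big)^{b-1}.$$

As $\kappa\to\infty$ we have $\omega\sim\sqrt{(b-1)\kappa}$, so the first two factors tend to one.

(iii) Let $\bar x$ be the mean of $\nu_w$. Jensen's inequality gives $\ell_A^*\ge1/(b\bar x)$, so $\ell_A^*/\Lambda_A\ge\omega/\{(b-1)\bar x\}$. By concavity,

$$\frac x{x+\omega}\ge\frac{\kappa+\omega x}{(1+\omega)(\kappa+\omega)}\qquad\text{for }1\le x\le\kappa.$$

Integrating and using (4), we get

$$\frac{b\bar x}\omega\le1+\frac{1+\kappa}\omega-\frac{(b-1)\kappa}{\omega^2}\le1+\frac{(1+\kappa)^2}{4(b-1)\kappa}.$$

This is the stated bound. If $\alpha=\frac12+\frac{b-1}{\kappa+1}$ is an integer, the example has $\omega=2(b-1)\kappa/(1+\kappa)$ in the limit, and every inequality above becomes an equality. ∎

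**Proof of Theorem 5:** We use a minimum distance estimate of the kind introduced by Yatracos (1985). Let $r$ be the vector $X_1^\top y_1-X_2^\top y_2$ with its mean subtracted. It does not involve $\mu$ or $\beta$. For $H\in\mathcal K_t-\mathcal K_t$, put

$$T(H)=t^{-1}r^\top X_1^\top HX_1r,\qquad \langle H,V\rangle=\tau(HV)+\tau(H)\tau(V).$$

Let $\tilde V\in\mathcal K_t$ minimize $\max_H|T(H)-\langle H,\tilde V\rangle|$.

Given the design, the mean of $T(H)$ is

$$\tau(HV)+\tau(X_1^\top HX_1X_2^\top VX_2)+O(1/t).$$

Under randomization, the second term has mean $\tau(H)\tau(V)+O(1/t)$, and one interchange alters it by $O(1/t)$. The permutation inequality and Lemma 1(b) show that it is uniformly within $o(1)$ of $\tau(H)\tau(V)$, with probability tending to one. Fix a sequence of designs with this property.

If $Z$ is a standard normal vector of dimension $bt$ and $\|B\|=O(1)$, then $Z^\top BZ/t$ differs from its mean by more than $\eta\le1$ with probability at most $2e^{-c_0\eta^2t}$ (Rudelson and Vershynin, 2013). A union bound gives $\max_H|T(H)-\langle H,V\rangle|\to0$ in probability, uniformly in $V$.

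Let $V^\circ\in\mathcal K_t$ be nearest to $V$, and take $H_0=\tilde V-V^\circ$. Then

$$\|H_0\|_2^2\le\langle H_0,\tilde V\rangle-\langle H_0,V^\circ\rangle\le2\max_H|T(H)-\langle H,V^\circ\rangle|.$$

Thus $\|\tilde V-V\|_2\to0$ in probability, uniformly in $V$.

Write the GLSE computed with $V'$ as $B(V')y$, and let $R'=V'\oplus\dots\oplus V'$. Since $B(V')R'B(V')^\top\le(\kappa/b)I$, we have $\|B(V')\|=O(1)$. Also $B(V')$ differs from $M(d,V'^{-1})^{-1}X^\top R'^{-1}$ by a matrix of rank at most $b-1$. Hence, for each fixed $V'$,

$$t^{-1}E\|\{B(V')-B(V)\}\epsilon\|^2=O(\|V'-V\|_2^2+1/t).$$

The same normal inequality, with a union bound over $V'\in\mathcal K_t$, now shows that $t^{-1}\|\tilde\mu-\hat\mu_G\|^2\to0$ in probability, uniformly in $V$. This quantity is $O(\|\epsilon\|^2/t)$, so its expectation also tends to zero uniformly.

Finally, $\tilde\mu-\hat\mu_G$ is a function of the generalized least squares residuals, and so is independent of $\hat\mu_G$. The mean squared error matrix of $\tilde\mu$ is therefore $\Sigma+\Xi$, with $\Xi\ge0$ and $\tau(\Xi)\to0$. This settles the A-loss. For the D-loss, use $0\le\tau\log(\Sigma+\Xi)-\tau\log\Sigma\le b\,\tau(\Xi)$. ∎
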